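# Inference after the selection of a convex region in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region of a three-dimensional image is selected from the data, and a confidence interval is wanted for its average signal. We allow any convex region that occupies at least a fixed fraction $\delta\in(0,\pi/6)$ of an $n\times n\times n$ grid, boundary voxels being weighted by the volume they share with the region. This family is too rich for a functional central limit theorem, and the largest standardized estimation error diverges. We prove that it has a limit law after centering. For i.i.d. centered errors with $\mathbb E[\varepsilon^2\log^2(2+|\varepsilon|)]<\infty$, it equals the largest standardized error over *ellipsoids*, plus a deterministic term $a_n$ of order $(\log n)^{3/4}$, plus a remainder that tends to zero in probability. The sequence $a_n$ is given by a variational formula and depends neither on $\delta$ nor on the error distribution. When the variance is known or estimated accurately enough, this gives simultaneous confidence intervals with asymptotically exact level. Under pure noise or a local signal, we also show that the most significant convex region merges with the most significant ellipsoid. The proof uses a dimension-free stability inequality for Gaussian maxima.

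MSC 62E20; 62J15, 60G15, 52A22.

## 1 Introduction

A confidence interval built for a fixed target usually loses its coverage when the same data have served to choose the target. The post-selection inference (PoSI) approach of [BBB+13] restores it by covering all the targets that could have been chosen. Unlike conditional methods such as [BTI19], it needs no knowledge of the selection rule.

Bontemps, Bachoc and Neuvial [BBN25] apply this approach to the average signal in a selected interval or rectangle. They calibrate their intervals through Donsker's theorem. They leave open the case of non-parametric regions, and they point out that the quantiles of the supremum would then be hard to obtain. We study this question for convex regions in dimension three, the dimension of their brain imaging example.

For moderately rich families, the invariance principle of [AP86] replaces Donsker's theorem. It covers ellipsoids, and also convex sets in the plane (see [Bol78] for the empirical process). For convex sets in dimension three there is no such principle, because the supremum diverges [Dud82]. For the empirical process of $N$ points, Talagrand [Tal94] bounded it by a multiple of $(\log N)^{3/4}$. In higher dimensions its growth is polynomial [KDR19].

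Several lines of work go beyond Donsker classes. The couplings of [CCK14] replace a supremum by a Gaussian one, whose distribution still depends on the sample size. For multiscale families of intervals, [KM25] obtains convergence of the upper part of the distribution. Closest to our problem are the planar ones in which the exponent $3/4$ appears [LS89]. Their leading term is studied in [OPW25] for a linearized model, and in [COP26] for the ratio of enclosed white noise to perimeter. To our knowledge, no limit law was available for convex sets in dimension three.

We prove such a law. Selecting among all convex regions costs the same as selecting among ellipsoids, plus a deterministic amount. The quantiles of the infinite-dimensional problem are therefore shifted quantiles of a Gaussian field with nine parameters.

The proof has three steps. First, only bodies close to an ellipsoid can compete, because the noise a body can capture is governed by its affine surface area. The affine perimeter plays a similar part in the limit shape theorems of [Bár97]. Second, changing the resolution by a constant factor changes the expected maximum by $o(1)$, so that the grid favors no ellipsoid over another. Third, an inequality for Gaussian maxima makes these statements uniform over ellipsoids.

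Section 2 describes the framework and Section 3 states the main results. Section 4 applies them to a detection problem. Section 5 contains the proofs, except for the passage to non-Gaussian errors, which is in Section 6.

## 2 Setting and notation

### 2.1 Inference for convex regions

Let $U_i=(i+[0,1)^3)/n$ for $i\in\mathbb Z^3$. On each of the $N=n^3$ voxels $U_i$ of the unit cube we observe
$$Y_i=\mu_i+\varepsilon_i .$$
The signal $\mu$ is deterministic and arbitrary. The errors are i.i.d., their distribution does not depend on $n$, and
$$\mathbb E\varepsilon_i=0,\qquad \mathbb E\varepsilon_i^2=\sigma^2>0,\qquad \mathbb E\big[\varepsilon_i^2\log^2(2+|\varepsilon_i|)\big]<\infty. \tag{1}$$
This allows all the Pareto distributions simulated in [BBN25].

A region is a convex body $K\subset[0,1]^3$. As in [AP86], voxel $i$ has weight $\omega_i(K)=N\operatorname{vol}(K\cap U_i)\in[0,1]$. The target and its estimator are
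$$\mu_K=\frac{\sum_i\omega_i(K)\mu_i}{N\operatorname{vol}K},\qquad \widehat\mu_K=\frac{\sum_i\omega_i(K)Y_i}{N\operatorname{vol}K}.$$
For a rectangle made of voxels, these are the usual averages. The standardized error is
$$D_n(K)=\frac{\sqrt{N\operatorname{vol}K}}{\sigma}\,(\widehat\mu_K-\mu_K)=\frac{\sum_i\omega_i(K)\varepsilon_i}{\sigma\sqrt{N\operatorname{vol}K}} .$$

### 2.2 Permitted regions and PoSI approach

Fix $\delta\in(0,\pi/6)$, where $\pi/6$ is the volume of the ball inscribed in the cube. Let $\mathcal K_\delta$ be the set of regions of volume at least $\delta$, and $\mathcal E_\delta$ the set of ellipsoids in $\mathcal K_\delta$. Both are compact for the Hausdorff distance $d_H$.

The intervals $[\widehat\mu_K\pm k\sigma/\sqrt{N\operatorname{vol}K}]$ cover all their targets exactly when $\max_{\mathcal K_\delta}|D_n|\le k$. Protection against every selection rule thus requires the quantiles of this maximum.

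## 3 Asymptotics

Let $W$ be a Gaussian white noise on $\mathbb R^3$. For a convex body $K$, put
$$e_K=\mathbf 1_K/\sqrt{\operatorname{vol}K},\qquad Z(K)=W(e_K).$$
The field $Z$ has a continuous version on ellipsoids, and we set $G_\delta=\max_{\mathcal E_\delta}|Z|$.

Let $B$ be the unit ball, and $\mathcal J$ the set of convex bodies whose inscribed ellipsoid of largest volume is $B$. For real $m\ge1$, define
$$a(m)=\sup\Big\{\mathbb E\max_{K\in S}Z(K):\ S\subset\mathcal J,\ 1\le|S|\le e^m\Big\},\qquad a_n=a(n).$$

**Theorem 1 (Asymptotic distribution).** *There are constants $0<c<C$ such that $c(\log n)^{3/4}\le a_n\le C(\log n)^{3/4}$ for large $n$. If $\delta\in(0,\pi/6)$ is fixed and (1) holds, then*
$$\max_{\mathcal K_\delta}|D_n|-\max_{\mathcal E_\delta}|D_n|-a_n\ \xrightarrow{\ \mathbb P\ }\ 0,
\qquad\text{and}\qquad
\max_{\mathcal K_\delta}|D_n|-a_n\ \Longrightarrow\ G_\delta .$$

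**Theorem 2 (Simultaneous asymptotic confidence intervals).** *Under the same assumptions, let $\alpha\in(0,1)$, let $q_{1-\alpha,\delta}$ be the $(1-\alpha)$-quantile of $G_\delta$, and set*
$$\mathrm{CI}_K=\Big[\widehat\mu_K\pm(a_n+q_{1-\alpha,\delta})\,\frac{\widehat\sigma}{\sqrt{N\operatorname{vol}K}}\Big].$$
*If $\widehat\sigma-\sigma=o_{\mathbb P}((\log n)^{-3/4})$, then*
$$\lim_{n\to\infty}\mathbb P\big(\exists K\in\mathcal K_\delta:\ \mu_K\notin\mathrm{CI}_K\big)=\alpha .$$
*If only $(\sigma-\widehat\sigma)_+=o_{\mathbb P}((\log n)^{-3/4})$, then the upper limit is at most $\alpha$.*

**Corollary 1 (Selected regions).** *In either case, for any rule that selects one or several regions in $\mathcal K_\delta$, the probability that some selected interval misses its target has upper limit at most $\alpha$.*

**Remark 1.** The whole dependence on $\alpha$ and $\delta$ lies in the ellipsoid quantile. By Theorem 1, $a_n$ may be replaced by the difference of the two maxima computed on a *single* simulated Gaussian image. By Proposition 2 below, that image may be coarser than the data by any fixed factor. We do not provide an efficient algorithm for this one maximization over convex bodies.

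**Remark 2.** The empirical standard deviation of $Y$ satisfies the second condition of Theorem 2 for every $\mu$. Indeed, write $x^\circ$ for the vector $x$ minus its average. For $\mu^\circ\neq0$ we have $\|Y^\circ\|^2\ge\|\varepsilon^\circ\|^2-\langle\varepsilon,\mu^\circ/\|\mu^\circ\|\rangle^2$, and the last term has mean $\sigma^2$. Truncation at $n^{1/10}$ and (1) give $\|\varepsilon^\circ\|^2/N=\sigma^2+o_{\mathbb P}((\log n)^{-2})$.

The following inequality takes the place of tightness in our argument.

**Theorem 3 (Stability of Gaussian maxima).** *Let $(X_k)_{k\le M}$ and $(X'_k)_{k\le M}$ be jointly Gaussian centered vectors with the same distribution. If $\mathbb E(X_k-X'_k)^2\le\rho^2$ for all $k$, then for all real $\lambda$,*
$$\mathbb E\exp\Big(\lambda\big(\max_kX'_k-\max_kX_k\big)\Big)\le\exp\big(\pi^2\lambda^2\rho^2/8\big).$$

The bound does not involve $M$. Without equality of the distributions, the two maxima can differ by a multiple of $\rho\sqrt{\log M}$.

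## 4 Application to a detection problem

A common selection rule reports the region that maximizes $|T_n|$, where $T_n(K)=\sqrt{N\operatorname{vol}K}\,\widehat\mu_K/\sigma$. Consider a local signal
$$\mu_i=\sigma\sqrt N\int_{U_i}f,\qquad f\in L^2([0,1]^3)\text{ fixed}. \tag{2}$$

**Theorem 4 (The selected region).** *Assume (1), (2) and $\delta\in(0,\pi/6)$. Let $\widehat K_n$ and $\widehat E_n$ maximize $|T_n|$ over $\mathcal K_\delta$ and $\mathcal E_\delta$ respectively. Then*
$$|T_n(\widehat K_n)|-|T_n(\widehat E_n)|-a_n\xrightarrow{\ \mathbb P\ }0,\qquad d_H(\widehat K_n,\widehat E_n)\xrightarrow{\ \mathbb P\ }0 .$$
*Both regions converge in distribution to the almost surely unique maximizer of $|Z(E)+\langle f,e_E\rangle|$ over $\mathcal E_\delta$.*

Thus the test of $\mu=0$ that rejects when $|T_n(\widehat K_n)|>a_n+q_{1-\alpha,\delta}$ agrees, with probability tending to one, with the test that rejects when $|T_n(\widehat E_n)|>q_{1-\alpha,\delta}$. Searching all convex shapes brings no asymptotic gain or loss of power against (2). Even when $f$ is a multiple of the indicator of a box in $\mathcal K_\delta$, the reported region is asymptotically an ellipsoid.

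## 5 Proofs

### 5.1 Known results

We write $L_m=(\log m)^{3/4}$. Constants $c,C>0$ may change from line to line. They are absolute in Sections 5.3 to 5.5 unless they carry a subscript, and may depend on $\delta$ afterwards. We use the following results.

**(K1)** Convex bodies in a fixed bounded subset of $\mathbb R^3$ have Hausdorff $\rho$-nets with at most $\exp(C/\rho)$ elements. Uniformly bounded and uniformly Lipschitz convex functions on a cube of $\mathbb R^d$ have sup-norm $\rho$-nets with at most $\exp(C\rho^{-d/2})$ elements [Bro76].

**(K2)** If $d_H(K,K')\le\rho$, then $K\triangle K'$ lies in the layer $\{x:\operatorname{dist}(x,\partial K)\le\rho\}$. By Steiner's formula, this layer meets any ball of radius $t$ in volume at most $C\rho t^2$.

**(K3)** The affine surface area $\operatorname{as}(K)$ is the integral over $\partial K$ of the fourth root of the Gauss curvature, which exists almost everywhere. Every convex body in $\mathbb R^3$ satisfies $\operatorname{as}(K)^2\le12\pi\operatorname{vol}K$, with equality exactly for ellipsoids ([Hug96a]; [Sch14, §10.5]).

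**(K4)** Extend the i.i.d. errors to all of $\mathbb Z^3$. On any compact set of nondegenerate ellipsoids, $D_n$ converges weakly to $Z$ for the supremum norm [AP86].

By John's theorem, $\mathcal J$ is compact, its elements lie between $B$ and $3B$, and every convex body is an affine image of one of them. Put
$$\mathcal J_r=\{K\in\mathcal J:K\subset(1+r)B\},\qquad \mathcal K^\circ=\{K:\tfrac12B\subset K\subset4B\}.$$

For a bounded subset $S$ of a Hilbert space with isonormal process $W$, let $w(S)=\mathbb E\sup_SW$. Let $w_m(T)$ be the supremum of $w(S)$ over $S\subset T$ with $|S|\le e^m$. The first three facts below follow from the Sudakov–Fernique inequality and from Gaussian concentration [LT91].

**(G1)** If maps $\phi_i:T\to T_i$ satisfy $\|s-t\|^2\le\sum_i\|\phi_is-\phi_it\|^2$, then $w_m(T)\le\sum_iw_m(T_i)$. If $T$ is indexed by a product of finite sets $S_i$ and the coordinate maps satisfy the reverse inequality, then $w(T)\ge\sum_iw(S_i)$.

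**(G2)** If $|S|\le e^m$ and each point is moved by a vector of squared norm at most $\rho$, then $\max_SW$ changes by at most $C\sqrt{\rho m}$ in $L^1$.

**(G3)** Let $S$ be a union of at most $e^m$ clusters $S_t$, each within squared distance $\rho$ of a center $t$. Then $w(S)$ differs from $\mathbb E\max_t(W(t)+w(S_t))$ by at most $C\sqrt{\rho m}$. In particular, the width of a union of $k$ subsets of the unit ball exceeds their largest width by at most $C\sqrt{\log k}$.

**(G4)** If $S'\subset S$ lie in the ball of radius 2 and $w(S)-w(S')\ge\Lambda\ge6$, then $w(S)-w(S\setminus S')\le C/\Lambda$.

To check (G4), note that each supremum has variance at most 4. Hence $\sup_SW=\sup_{S'}W$ with probability $p\le16/\Lambda^2$. The variable $U=\sup_SW-\sup_{S\setminus S'}W$ vanishes outside this event, so $(\mathbb EU)^2\le p\operatorname{Var}(U)/(1-p)$.

A body $K$ is identified with $e_K$, so that $a(m)=w_m(\mathcal J)$. We write $w^0$ and $w^0_m$ when $\mathbf 1_K$ is used instead. For functions on a planar set $\Omega$, the squared distance is $\|u-v\|_{L^1(\Omega)}$, the volume between the graphs. The corresponding width is written $w_m(\,\cdot\,;\Omega)$.

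### 5.2 Stability of Gaussian maxima

The proof combines a Gaussian change of variables, as in [Ram74], with integration along a rotation, as in [Pis86].

*Proof of Theorem 3.* Write $X_k=\langle X,s_k\rangle$ and $X'_k=\langle X,t_k\rangle$, with $X$ standard Gaussian in a Euclidean space. The two families have the same Gram matrix, so $t_k=Os_k$ for an orthogonal matrix $O$. After adding one dimension we may assume $\det O=1$. Then $O=e^A$, where $A$ is antisymmetric with eigenvalues in $i[-\pi,\pi]$. Since $|\vartheta|\le\frac\pi2|e^{i\vartheta}-1|$ on $[-\pi,\pi]$, we have $\|As_k\|\le\pi\rho/2$.

Let $F(x)=\beta^{-1}\log\sum_ke^{\beta\langle x,s_k\rangle}$. This function is convex and its gradient lies in the convex hull of the $s_k$. Thus $\|A\nabla F\|\le\pi\rho/2$.

The map $\Psi(x)=x-\lambda A\nabla F(x)$ is injective. Indeed, $\Psi(x)=\Psi(y)$ gives $\langle\nabla F(x)-\nabla F(y),x-y\rangle=0$ by antisymmetry. Convexity then gives $\nabla F(x)=\nabla F(y)$, whence $x=y$. With $H=\nabla^2F$, its Jacobian is $\det(I-\lambda H^{1/2}AH^{1/2})$. This is at least 1, because $H^{1/2}AH^{1/2}$ is antisymmetric. The image of $\Psi$ has Gaussian measure at most 1, so
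$$\mathbb E\exp\Big(\lambda\langle X,A\nabla F(X)\rangle-\tfrac{\lambda^2}2\|A\nabla F(X)\|^2\Big)\le1 .$$
Hence $\mathbb E\exp(\lambda\langle X,A\nabla F(X)\rangle)\le\exp(\pi^2\lambda^2\rho^2/8)$.

Each $X^u=e^{-uA}X$ is standard Gaussian, and
$$F(O^\top X)-F(X)=\int_0^1\langle X^u,A\nabla F(X^u)\rangle\,du .$$
Apply Jensen's inequality to the integral and let $\beta\to\infty$. ∎

**Lemma 1.** *Let $\Gamma$ be a compact set of invertible affine maps and let $0<r\le2$. For every finite nonempty $S\subset\mathcal J_r$,*
$$\mathbb E\sup_{g\in\Gamma}\Big|\max_{K\in S}Z(gK)-Z(gB)-w(S)\Big|\le C_\Gamma\,r^{1/4}.$$

*Proof.* Call $R(g)$ the variable inside the absolute value. The covariance of $(Z(gK))_K$ does not depend on $g$, so $R(g)$ is centered. By (K2),
$$\|e_{gK}-e_{gB}\|^2\le C_\Gamma r,\qquad \|e_{gK}-e_{g'K}\|^2\le C_\Gamma|g-g'| .$$
By concentration, $R(g)$ is sub-Gaussian with variance proxy $C_\Gamma r$. By Theorem 3, $R(g)-R(g')$ is also sub-Gaussian with variance proxy $C_\Gamma|g-g'|$. Since $\Gamma$ is bounded in $\mathbb R^{12}$, Dudley's entropy bound gives the result. ∎

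We have $\mathcal K^\circ\subset\Gamma\mathcal J$ for some compact $\Gamma$, and a finite subset of $\mathcal K^\circ$ lies in $\Gamma S$ for a set $S\subset\mathcal J$ that is no larger. Therefore
$$w_m(\mathcal K^\circ)\le a(m)+C. \tag{3}$$

### 5.3 Approximation of convex bodies

Let $Q=[-\frac12,\frac12)^2$ and $p(x)=|x|^2/2$. Let $\mathcal C$ be the class of convex 2-Lipschitz functions on $\mathbb R^2$ with $|u(0)|\le1$.

For $K\in\mathcal K^\circ$ with gauge function $\gamma_K$, the *charts* of $K$ are $x\mapsto\gamma_K(x_1,x_2,\frac12)$ and the five analogous functions for the other faces of $[-\frac12,\frac12]^3$. We denote them by $u_{K,i}$. They belong to $\mathcal C$ and are at least $1/8$. Parametrizing $\partial K$ radially gives
$$\operatorname{vol}(K\triangle K')=\frac16\sum_{i=1}^6\int_Q\big|u_{K,i}^{-3}-u_{K',i}^{-3}\big|,\qquad
\operatorname{as}(K)=\frac1{\sqrt2}\sum_{i=1}^6\int_Qu_{K,i}^{-2}\,(\det D^2u_{K,i})^{1/4}. \tag{4}$$
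The second identity uses the almost everywhere Hessian; see [Hug96b] for nonsmooth bodies. The first shows that $\operatorname{vol}(K\triangle K')$ is comparable to the sum of the $L^1(Q)$ distances between charts. Also $\|e_K-e_{K'}\|^2\le C\operatorname{vol}(K\triangle K')$.

The next lemma is a form of the upper bound of [Tal94] that keeps track of each scale. The idea that square summability over scales produces the exponent $3/4$ comes from that paper.

**Lemma 2.**

(a) *For measurable $\Omega\subset Q$ and $m\ge3$, $w_m(\mathcal C;\Omega)\le C|\Omega|^{1/4}L_m$.*

(b) *There are maps $\pi_k:\mathcal J\to\mathcal J$, $k\ge0$, with at most $\exp(C4^k)$ values, such that $b_k(K)=4^k\operatorname{vol}(K\triangle\pi_kK)$ satisfies $\sum_kb_k(K)^2\le C$. If $S\subset\mathcal J$, $\log|S|\le4^J$ and $j\le J$, then*
$$w(S)\le w(\pi_jS)+C\max_{K\in S}\sum_{k=j}^Jb_k(K)^{1/2}.$$

*Proof.* We first construct sets $T_k\subset L^2(Q)$ with $\log|T_k|\le C4^k$ and
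$$\sum_k\big(4^k\operatorname{dist}_{L^2(Q)}(u,T_k)\big)^2\le C\qquad(u\in\mathcal C). \tag{5}$$

Let $v=\chi u$, for a fixed smooth cutoff $\chi$ equal to 1 on $Q$. The derivatives of $v$ of order at most two are measures of bounded mass with a common compact support. Their local maximal functions have bounded support and are bounded in weak $L^1$. They are therefore bounded in $L^q$ for $q=9/10$. So these derivatives are bounded in the local Hardy space $h^q$.

We now use three facts from [Tri83, §§2.3.2, 2.3.8, 2.4.2, 2.5.8]:

- $h^q=F^0_{q,2}\subset B^0_{q,2}$;
- the $B^0_{q,2}$ quasi-norms of the derivatives of order at most two control the $B^2_{q,2}$ quasi-norm;
- $B^2_{q,2}$ is the real interpolation space $(B^{3/2}_{q,2},B^{5/2}_{q,2})_{1/2,2}$.

They provide numbers $\beta_k$ with $\sum\beta_k^2\le C$, and decompositions $v=v'_k+v''_k$, such that
$$\|v'_k\|_{B^{3/2}_{q,2}}\le2^{-k/2}\beta_k,\qquad \|v''_k\|_{B^{5/2}_{q,2}}\le2^{k/2}\beta_k .$$
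Round $\beta_k$ up to a multiple of $2^{-k}$, so that it has at most $C2^k$ possible values.

For $s>2(1/q-1/2)=11/9$, the unit ball of $B^s_{q,2}$ is covered in $L^2(Q)$ by $2^{4^k}$ balls of radius $C2^{-ks}$ [ET96, §3.3]. Approximating $v'_k$ and $v''_k$ accordingly gives an error $C4^{-k}\beta_k$. This proves (5).

For each element of $T_k^6$, choose a body of $\mathcal J$ whose charts are closest to it, for the sum of the $L^2(Q)$ distances. Let $\pi_kK$ be the chosen body closest to $K$ in the same sense. Then (4) and (5) give $\sum b_k^2\le C$.

Consider the supremum of $|W(t)-W(t')|/(2^k\|t-t'\|)$ over all $k$ and all distinct $t\in\pi_k\mathcal J$, $t'\in\pi_{k+1}\mathcal J$. By a union bound its expectation is at most $C$. Summing the increments from level $j$ to level $J$, and using (G2) for the step from $\pi_JK$ to $K$, proves (b).

For (a), run the same chain through $T_0,\dots,T_J$ with $J=\lceil\log_4m\rceil$. Use $\|\cdot\|_{L^1(\Omega)}\le|\Omega|^{1/2}\|\cdot\|_{L^2(Q)}$ and Hölder's inequality in the form $\sum_{k\le J}x_k^{1/2}\le(J+1)^{3/4}(\sum x_k^2)^{1/4}$. ∎

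Let $\mathcal D$ be the class of functions $v$ that vanish outside $Q$ and for which $p+v$ is convex on $\mathbb R^2$. Put $V(m)=w_m(\mathcal D;Q)$. On $Q$, each $p+v$ agrees with an element of $\mathcal C$. Lemma 2(a) and (G1) bound $V(m)$, $a(m)$ and $w^0_m(\mathcal K^\circ)$ by $CL_m$. By (K1) and (G2), for fixed $R\ge1$,
$$V(Rm)\le V(m)+C_R,\qquad a(Rm)\le a(m)+C_R. \tag{6}$$

### 5.4 Localization near ellipsoids

The lower bound adapts the multiscale constructions of [AKT84, LS89].

**Lemma 3.** *For large $m$, $V(m)\ge cL_m$.*

*Proof.* Fix a nonzero smooth $\varphi$ supported in the interior of $Q$, with $|D^2\varphi|\le1$ in Frobenius norm. Let $R$ be a large fixed integer, $\ell$ a large integer and $\tau=1/(8\sqrt\ell)$. We build a tree of functions of depth $\ell$, with root $0$.

Let $v$ be a node of depth $k-1$. Divide $Q$ into squares $I$ of side $h=R^{-k}$, with centers $x_I$. Call $I$ active if $|D^2v|\le1/2$ on $I$. The children of $v$ are the functions
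$$v'=v+\tau h^2\sum_{I\text{ active}}\pm\,\varphi\big((x-x_I)/h\big)$$
for which $\int\langle D^2v,D^2(v'-v)\rangle\le0$. At least half of the sign vectors qualify. By induction, every node satisfies $|D^2v|\le1$ and $\int|D^2v|^2\le\ell\tau^2=1/64$. In particular it belongs to $\mathcal D$.

The oscillation of $D^2v$ on a square $I$ is at most $C\tau\le1/4$. Thus $|D^2v|\ge1/4$ on every inactive square, and the number $M$ of active squares is at least $h^{-2}/2$. By the Gilbert–Varshamov argument, at least $e^{cM}$ children differ pairwise in at least $M/8$ signs. Their $L^1$ distances are at least $c\tau h^2$. By Sudakov's minoration, the set of children has width at least $c\sqrt\tau$.

There are at most $\exp(h^{-2})$ children, and the descendants of each lie within $L^1$ distance $C\tau h^2R^{-2}$ of it. By (G3), the leaves below $v$ have width at least the smallest such width among its children, plus $(c-C/R)\sqrt\tau$. For large $R$, the set of all leaves therefore has width at least $c\ell\sqrt\tau\ge c\ell^{3/4}$. It has at most $\exp(2R^{2\ell})$ elements. ∎

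We shall *plant* elements of $\mathcal D$ in a chart. For a positive definite matrix $H$ and a parallelogram $P=x_0+sH^{-1/2}Q$, set $v_P(x)=s^2v(s^{-1}H^{1/2}(x-x_0))$. Then
$$\|v_P\|_{L^1(P)}=\big(|P|(\det H)^{1/4}\big)^2\|v\|_{L^1(Q)}. \tag{7}$$
Suppose that $\overline P$ lies in the interior of $Q$, that a chart $u$ satisfies $D^2u\ge H$ near $\overline P$, and that $v\in\mathcal D$. Then $u+v_P$ is convex and $|v_P|\le Cs^2$. Since convexity is a local property, for small $s$ the modified chart again defines a convex body.

**Proposition 1.** *For large $m$, $a(m)\ge cL_m$. For each $r>0$ there is $c_r>0$ such that, for large $m$,*
$$w_m(\mathcal J\setminus\mathcal J_r)\le a(m)-c_rL_m .$$

*Proof.* Fix a small $\eta>0$.

*Step 1: functions near a paraboloid.* Let $\mathcal P_\tau$ be the class of convex functions on $2Q$ with $|u-p|\le\tau^2$. We claim that for small $\tau$,
$$w_m(\mathcal P_\tau;Q)\le V(m)+\eta L_m. \tag{8}$$
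Let $b(x)=\frac12(\frac14-x_1^2)(\frac14-x_2^2)$, so that $p+b$ is convex on $Q$. For $u\in\mathcal P_\tau$, define on $Q$
$$v_u=\max\{0,\ (1-\tau)(u-p)+\tau b-2\tau^2\}.$$
This function vanishes near $\partial Q$, and $p+v_u$ is a maximum of two convex functions. Hence $v_u$, extended by zero, lies in $\mathcal D$. On $\{b\ge3\tau\}$ we have $v_u-v_{u'}=(1-\tau)(u-u')$. For small $\tau$, each $u$ agrees on $Q$ with an element of $\mathcal C$. So (G1) and Lemma 2(a) bound the left side of (8) by
$$(1-\tau)^{-1/2}V(m)+C\,|Q\cap\{b<3\tau\}|^{1/4}L_m .$$
This proves (8).

*Step 2: upper bound near $K_0\in\mathcal J$.* For a chart $u_0$ of $K_0$, put
$$H(x)=D^2u_0(x)+tI,\qquad \theta=2^{-1/2}u_0^{-2}(\det H)^{1/4}.$$
Choose $t>0$ so that the six integrals $\int_Q\theta$ sum to at most $\operatorname{as}(K_0)+\eta$. By the theorems of Alexandrov and Lebesgue, for almost every $x_0\in Q$ and all small $s$, the parallelogram $P=x_0+sH(x_0)^{-1/2}Q$ has three properties:

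- after subtracting its tangent plane and undoing the scaling in (7), $u_0+tp$ is within $\tau^2/2$ of $p$ on $2Q$;
- $\theta(x_0)|P|\le(1+\eta)\int_P\theta$;
- $u_0$ varies by a factor at most $1+\eta$ on $P$.

By Vitali's covering theorem, finitely many disjoint such parallelograms inside $Q$ cover all but area $\eta^4$ of $Q$.

Let $K$ range over a small enough neighborhood $\mathcal U$ of $K_0$ in $\mathcal J$, with charts $u$. On each $P$, the same normalization sends $u+tp$ into $\mathcal P_\tau$. By (4) and (7), the contribution of $P$ to $\operatorname{vol}(K\triangle K')$ is at most $(1+C\eta)(\theta(x_0)|P|)^2$ times the $L^1(Q)$ distance between the normalized functions. Apply (G1), with (8) on the parallelograms and Lemma 2(a) on the rest. This gives
$$w^0_m(\mathcal U)\le\operatorname{as}(K_0)V(m)+C\eta L_m .$$
Shrink $\mathcal U$ so that $\operatorname{vol}^{-1/2}$ varies by at most $\eta$ on it. Then
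$$w_m(\mathcal U)\le\frac{\operatorname{as}(K_0)}{\sqrt{\operatorname{vol}K_0}}\,V(m)+C\eta L_m. \tag{9}$$

*Step 3: lower bound near $B$.* The charts $u_0$ of $B$ are smooth with positive definite Hessians. Cover all but area $\eta$ of each face by finitely many disjoint small parallelograms, now with $H=(1-\eta)D^2u_0(x_0)$. Let $k$ be their total number, and take $S\subset\mathcal D$ nearly optimal for $V(m/k)$.

Plant an arbitrary element of $S$ in each parallelogram. We obtain at most $e^m$ bodies of $\mathcal K^\circ$, with volumes within $\eta$ of $\operatorname{vol}B$. By (4), (7) and (G1), their width $w^0$ is at least $(1-C\eta)\operatorname{as}(B)V(m/k)$. Using (3) and (6), and letting $\eta\to0$, we get
$$a(m)\ge\sqrt{12\pi}\,V(m)-o(L_m). \tag{10}$$

*Step 4.* Lemma 3 and (10) give the first assertion. The closure of $\mathcal J\setminus\mathcal J_r$ is compact and contains no ellipsoid. By (K3), (9), (10) and Lemma 3, each of its points $K_0$ has a neighborhood $\mathcal U$ with $w_m(\mathcal U)\le a(m)-c_{K_0}L_m$ for large $m$. A finite subcover and (G3) complete the proof. ∎

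### 5.5 Changing the resolution

The bound (6) is too weak for a limit law, since it would allow the grid to shift the maxima near different ellipsoids by different constants. We now improve it.

**Proposition 2.** *For every fixed $R\ge1$, $a(Rm)-a(m)\to0$ as $m\to\infty$.*

The reason is that nearly optimal bodies have used up their curvature at the finest scales. For a chart $u$ and a half-open dyadic square $I\subset Q$, let $H_I=D^2u(I)/|I|$. Here $D^2u$ is the Hessian as a matrix-valued measure. Put
$$\Phi_j(K)=\sum_{\text{charts}}\ \sum_{I\text{ of side }2^{-j}}|I|\,(\det H_I)^{1/4}.$$
By concavity of $\det^{1/4}$ on positive semidefinite $2\times2$ matrices, $\Phi_j(K)$ is non-increasing in $j$. Also $\sum_I|I|\operatorname{tr}H_I\le C$.

**Lemma 4.** *For every $\eta>0$ there are an integer $s\ge1$ and $\kappa>0$ with the following property. For all $j\ge0$, the set $\{K\in\mathcal J:\Phi_j(K)\le\kappa\}$ has an $\eta4^{-j-s}$-net, for the volume of the symmetric difference, with at most $\exp(\eta4^{j+s})$ elements.*

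*Proof.* Let $h=2^{-j}$, $M\ge1$ and $0<\rho\le1/M$. For a chart $u$ and a square $I$ of side $h$, let $\ell_I$ be a supporting affine function of $u$ at the center $x_I$. Set
$$u_I(y)=h^{-2}(u-\ell_I)(x_I+hy).$$
This function is convex, nonnegative and zero at the origin. Its mean on the circle of radius 3 is thus bounded by a multiple of its flux through that circle. By subharmonicity, $\sup_{2Q}u_I\le Ch^{-2}\Delta u(8I)$. The squares with $\sup_{2Q}u_I>M$ therefore have total area at most $C/M$.

Convex functions from $2Q$ to $[0,M]$ form a compact class for locally uniform convergence in the interior. Suppose that $v_k\to v$ in this class and that $\det(D^2v_k(Q))\to0$. Then $\partial_e^2v=0$ in the interior of $Q$ for some unit vector $e$. Positivity of the Hessian forces $\partial_ev$ to be constant there. So on $Q$, $v$ is a linear function plus a convex function of one linear coordinate. By (K1) with $d=1$, such limits have a sup-norm $\rho$-net with $\exp(C_M\rho^{-1/2})$ elements.

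By compactness, there is $\kappa'>0$, depending on $M$ and $\rho$, such that $u_I$ is within $2\rho$ of this net whenever $\sup_{2Q}u_I\le M$ and $(\det H_I)^{1/4}\le\kappa'$. Call such squares good. If $\Phi_j(K)\le\kappa:=\kappa'/M$, the other squares have total area at most $C/M$.

For each chart, record the following data.

1. The nearest point of a sup-norm net of $\mathcal C$ on $Q$, with mesh $M\rho h^2$. There are at most $\exp(C4^j/(M\rho))$ choices.
2. The set of good squares. There are at most $2^{4^j}$ choices.
3. On each good square, $u_I$ within $2\rho$ and $\ell_I$ within $\rho h^2$. Given item 1, $\ell_I$ lies in a three-dimensional set of diameter $(2+M)h^2$ for the supremum norm on $I$. So there are at most $\exp(C_M4^j\rho^{-1/2})$ choices.

Two bodies with the same record differ by volume at most $C_0\rho h^2$, for an absolute constant $C_0$. Set $\rho=\eta4^{-s}/C_0$. The logarithm of the number of records is then at most
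$$4^{j+s}\Big(\frac{C}{M\eta}+\frac{C_M}{2^s\sqrt\eta}\Big).$$
Choose $M$ large, then $s$ large, and keep one body for each record. ∎

**Lemma 5.** *Fix $\kappa>0$, an integer $s\ge1$ and $\Lambda>0$. For large $J$,*
$$w_{4^J}\big(\{K\in\mathcal J:\Phi_{J-s}(K)>\kappa\}\big)\le a(4^J)-\Lambda .$$

*Proof.* We erase the finest scales of these bodies at a small cost, and rebuild them with a larger gain.

*Step 1: erasing.* Take integers $q\ge2$ and $T_0\ge s$, and put $T_i=q^iT_0$ for $i\le q$. Let $J>T_q$. For each $K$, one of the $q$ disjoint blocks $J-T_i\le k<J-T_{i-1}$ has $\sum b_k(K)^2\le C/q$. With $T=T_i$, Hölder's inequality gives
$$\sum_{k=J-T}^Jb_k(K)^{1/2}\le Cq^{-1/4}T^{3/4}+C(T/q+1)^{3/4}\le Cq^{-1/4}T^{3/4}.$$

Let $S$ be a subset of the class in the statement, with $\log|S|\le4^J$. By (G3), at a cost $C\sqrt{\log q}$ we may assume that all its bodies have the same $T$. Put $j=J-T$ and $h=2^{-j}$. Keep one body of $S$ for each value of $\pi_j$ on $S$. This gives $S'\subset S$ with $\log|S'|\le C4^j$. By Lemma 2(b) and (G2),
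$$w(S)\le w(S')+Cq^{-1/4}T^{3/4}+C. \tag{11}$$

*Step 2: rebuilding.* Let $K\in S'$. Since $j\le J-s$, we have $\Phi_j(K)>\kappa$. Some chart $u$, say the first, contributes more than $\kappa/6$.

The squares on which $H_I$ has an eigenvalue below $\lambda$ contribute at most $C\lambda^{1/4}$. Any set of squares of total area $A$ contributes at most $CA^{1/2}$. Hence there is $\lambda\in(0,1)$, depending only on $\kappa$, such that the squares where both eigenvalues of $H_I$ are at least $\lambda$ have total area at least $c_\kappa$. Call them round.

Replace the gauge of $K$ by
$$\gamma'(y)=\mathbb E\,\gamma_K\big(y+2y_3(\xi,0)\big),\qquad \xi\text{ uniform on }[-h,h]^2 .$$
This is the gauge of a convex body $K'$ with $d_H(K,K')\le Ch$. Jensen's inequality gives $\gamma'\ge\gamma_K$. Shears preserve volume and $\mathbb E\xi=0$. Moving the average onto a fixed smooth cutoff $\chi$ therefore gives $\int(\gamma'-\gamma_K)\chi\le Ch^2$. By homogeneity and (4), $\operatorname{vol}(K\triangle K')\le Ch^2$.

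The first chart of $K'$ is $\mathbb E\,u(\cdot+\xi)$. Inside a round square $I$, its Hessian is at least $H_I/4$. Choose $S_0\subset\mathcal D$ with $\log|S_0|\le4^T$ and width at least $V(4^T)/2$. In the concentric square of half the side of each round square, plant an arbitrary element of $S_0$, with $H$ equal to $\lambda/4$ times the identity.

For large $J$ this gives a cluster $S_K\subset\mathcal K^\circ$ with $\log|S_K|\le4^J$. Its members differ from $K$ by volume at most $Ch^2$. By (4), (7), (G1) and Lemma 3, $w^0(S_K)\ge c_\kappa T^{3/4}$ if $T_0$ is large. The variation of the volume within the cluster affects the standardized width by at most $Ch^2J^{3/4}$, which tends to zero as $J\to\infty$. Hence $w(S_K)\ge c_\kappa T^{3/4}$ for large $J$.

*Step 3: comparison.* The union of the clusters has at most $\exp(C4^J)$ elements. By (G3), (3) and (6),
$$w(S')+c_\kappa T^{3/4}-C\le w\Big(\bigcup_{K\in S'}S_K\Big)\le a(4^J)+C .$$
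Together with (11), this bounds the width in the statement by
$$a(4^J)+C\sqrt{\log q}-(c_\kappa-Cq^{-1/4})\,T_0^{3/4},$$
provided that $q$ is large enough for the last bracket to be positive. Fix such a $q$, then take $T_0$ large. ∎

*Proof of Proposition 2.* Let $0<\eta<1/(4R)$, and take $s$ and $\kappa$ from Lemma 4. Define $J$ by $4^{J-1}<Rm\le4^J$. Choose $S\subset\mathcal J$ with $\log|S|\le4^J$ and $w(S)=a(4^J)-o(1)$.

By Lemma 5 and (G4), removing the bodies with $\Phi_{J-s}>\kappa$ changes $w(S)$ by $o(1)$. Move the others to the net of Lemma 4. By (G2),
$$a(m)\le a(Rm)\le a(4^J)\le a(\eta4^J)+C\sqrt\eta+o(1)\le a(m)+C\sqrt\eta+o(1).$$
Let $\eta\to0$. ∎

### 5.6 Back to the grid

Assume from now on that $\sigma=1$, and extend the errors to $\mathbb Z^3$. Let $\Gamma$ be the set of affine maps $g$ such that $gK\in\mathcal K_\delta$ for some $K\in\mathcal J$. It is a compact set of invertible maps, and $\mathcal K_\delta\subset\Gamma\mathcal J$. Put
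$$\Delta_n(g,K)=D_n(gK)-D_n(gB).$$

**Proposition 3.** *Assume (1). For every $r>0$ and $g\in\Gamma$, the following limits hold in probability:*

(i) $\sup_{\Gamma\times\mathcal J}\Delta_n-a_n\to0$;

(ii) $\sup_{K\in\mathcal J_r}\Delta_n(g,K)-a_n\to0$;

(iii) $\sup_{\Gamma\times(\mathcal J\setminus\mathcal J_r)}\Delta_n-a_n\to-\infty$.

We first record a modulus of continuity. Let $K,K'\in\Gamma\mathcal J$ with $d_H(K,K')\le\rho\le1$. By (K2),
$$\max_i|\omega_i(K)-\omega_i(K')|\le Cn\rho,\qquad N^{-1}\sum_i|\omega_i(K)-\omega_i(K')|\le C\rho .$$
So the coefficient vector of $D_n(K)-D_n(K')$ has norm at most $C\sqrt n\,\rho$. If the errors are sub-Gaussian with variance proxy $b^2$, chaining with (K1) gives
$$\mathbb E\sup_{d_H(K,K')\le\rho}|D_n(K)-D_n(K')|\le Cb\sqrt{n\rho}. \tag{12}$$

*Proof of Proposition 3 for Gaussian errors.* Take $\varepsilon_i=\sqrt N\,W(\mathbf 1_{U_i})$. Then $D_n(K)=W(\Pi_ne_K)$, where $\Pi_n$ averages over voxels. Thus $D_n$ is the conditional expectation of $Z$ given the errors. By (K2), $\|e_K-\Pi_ne_K\|^2\le C/n$ on $\Gamma\mathcal J$.

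Let $R\ge1$ and $r'\le r$. By Propositions 1 and 2 and (G4), there is $S\subset\mathcal J_{r'}$ with $\log|S|\le n/R$ and $w(S)=a_n-o(1)$. Lemma 1 and (G2) give
$$\mathbb E\Big|\max_{K\in S}\Delta_n(g,K)-a_n\Big|\le C(r')^{1/4}+CR^{-1/2}+o(1).$$
Since $r'$ and $R$ are arbitrary,
$$\mathbb E\Big(a_n-\sup_{K\in\mathcal J_r}\Delta_n(g,K)\Big)_+\to0. \tag{13}$$

Next let $\mathcal A\subset\mathcal J_t$ with $t\le2$. Using (12), replace $\mathcal A$ by a net of mesh $1/(Rn)$. Then replace $D_n$ by $Z$, using Jensen's inequality. Lemma 1 gives
$$\mathbb E\sup_{\Gamma\times\mathcal A}\Delta_n\le w_{CRn}(\mathcal A)+Ct^{1/4}+CR^{-1/2}. \tag{14}$$

Take $\mathcal A=\mathcal J\setminus\mathcal J_r$ and $t=2$. By Proposition 1 and (6), the right side of (14) minus $a_n$ tends to $-\infty$. The supremum has bounded variance, so (iii) follows.

By this estimate, (13) and (G4), the expected suprema over $\Gamma\times\mathcal J$ and $\Gamma\times\mathcal J_t$ differ by $o(1)$ for every $t>0$. Apply (14) with $\mathcal A=\mathcal J_t$, use Proposition 2, and let $t\to0$ and $R\to\infty$. We get
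$$\mathbb E\sup_{\Gamma\times\mathcal J}\Delta_n\le a_n+o(1).$$
The supremum in (i) dominates the one in (ii). With (13), this proves both (i) and (ii), in $L^1$. ∎

The general case is proved in Section 6.

### 5.7 Proofs of Theorems 1, 2 and 4

*Proof of Theorem 4.* We have $T_n=D_n+h_n$, where $h_n(K)=\langle\Pi_nf,e_K\rangle$ converges uniformly to the continuous function $h(K)=\langle f,e_K\rangle$. We apply Proposition 3 to both $\varepsilon$ and $-\varepsilon$.

Let $E=gB$ be an ellipsoid in the open cube with volume larger than $\delta$. Then $g\mathcal J_r\subset\mathcal K_\delta$ for small $r$. Letting $r\to0$ in (ii) gives
$$\max_{\mathcal K_\delta}|T_n|\ge a_n+|T_n(E)|-o_{\mathbb P}(1).$$
Such ellipsoids are dense in $\mathcal E_\delta$. To see this, write an element of $\mathcal E_\delta$ as $x+AB$ with $A$ positive definite. Interpolate $(x,A)$ linearly toward a ball of volume larger than $\delta$ in the open cube, and use the concavity of $\det^{1/3}$. The asymptotic equicontinuity given by (K4) now yields
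$$\max_{\mathcal K_\delta}|T_n|\ge a_n+\max_{\mathcal E_\delta}|T_n|-o_{\mathbb P}(1). \tag{15}$$

Write $\widehat K_n=g_nK_n$ with $g_n\in\Gamma$ and $K_n\in\mathcal J$. Since $\sup_\Gamma|D_n(gB)|=O_{\mathbb P}(1)$, (15) and (iii) imply $d_H(K_n,B)\to0$ in probability. By compactness, there are $E_n\in\mathcal E_\delta$ within $o_{\mathbb P}(1)$ of both $\widehat K_n$ and $g_nB$. By (i) and (K4),
$$|T_n(\widehat K_n)|\le a_n+|T_n(E_n)|+o_{\mathbb P}(1).$$
Together with (15), this proves the first limit. It also shows that $E_n$ maximizes $|T_n|$ over $\mathcal E_\delta$ up to $o_{\mathbb P}(1)$.

A continuous Gaussian process on a compact metric space, whose increments all have nonzero variance, has almost surely a unique maximizer [KP90, Lemma 2.6]. This applies to $\pm(Z+h)$ on $\{-1,1\}\times\mathcal E_\delta$. By (K4) and the argmax theorem, $d_H(E_n,\widehat E_n)\to0$ in probability, and both converge in distribution to the maximizer of $|Z+h|$. ∎

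*Proof of Theorem 1.* The order of $a_n$ was obtained in Section 5.3 and Proposition 1. The field $D_n$ does not depend on $\mu$. So the first limit is Theorem 4 with $f=0$, and the second follows from (K4). ∎

*Proof of Theorem 2 and Corollary 1.* Let $\xi=W(\mathbf 1_{[0,1]^3})$. On $\mathcal E_\delta$, the field $Z(E)-\xi\sqrt{\operatorname{vol}E}$ is independent of $\xi$. Given this field, $\max Z$ and $\max(-Z)$ are strictly monotone in $\xi$. Hence $G_\delta$ has no atom. The same holds with a drift $h$, which justifies the comparison of tests in Section 4.

Some interval misses its target exactly when
$$\max_{\mathcal K_\delta}|D_n|-a_n>q_{1-\alpha,\delta}+\Big(\frac{\widehat\sigma}\sigma-1\Big)(a_n+q_{1-\alpha,\delta}).$$
The last term is $o_{\mathbb P}(1)$ in the first case, and at least $-o_{\mathbb P}(1)$ in the second. Theorem 1 gives both conclusions. The event in Corollary 1 is contained in this one. ∎

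## 6 Extension to non-Gaussian errors

It remains to prove Proposition 3 under (1). We first control errors of small variance, using chaining with truncation as in [Oss87].

**Lemma 6.** *If the $\zeta_i$ are i.i.d. and centered with variance $s^2$, then for $n\ge2$,*
$$\mathbb E\sup_{K\in\Gamma\mathcal J}\Big|N^{-1/2}\sum_i\omega_i(K)\zeta_i\Big|\le Cs\log n .$$

*Proof.* By symmetrization we may take $\zeta_i$ symmetric. Let $J=\lceil\log_2\sqrt N\rceil$. Put $t_j=s\sqrt N2^{-j}$ for $j\le J$, and $t_{J+1}=0$. Let $K_j$ approximate $K$ in a Hausdorff net of mesh $2^{-j}$, and set $\omega_i(K_{-1})=0$. Then
$$\begin{aligned}
\zeta_i\omega_i(K)={}&\zeta_i\mathbf 1_{|\zeta_i|>t_0}\,\omega_i(K)+\sum_{j=0}^J\zeta_i\mathbf 1_{|\zeta_i|\le t_j}\big(\omega_i(K_j)-\omega_i(K_{j-1})\big)\\
&+\sum_{j=0}^J\zeta_i\mathbf 1_{t_{j+1}<|\zeta_i|\le t_j}\big(\omega_i(K)-\omega_i(K_j)\big).
\end{aligned}$$
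Sum over the $O(N)$ relevant voxels and divide by $\sqrt N$. We show that each of the $2J+3$ terms contributes at most $Cs$.

The first contributes at most $C\sqrt N\,s^2/t_0=Cs$.

In the first sum, term $j$ has variance at most $Cs^22^{-j}$ and summands bounded by $s2^{-j}$. It depends on $K$ through at most $\exp(C2^j)$ pairs of net points. Bernstein's inequality bounds its expected maximum by $Cs$.

In the second sum, term $j$ is at most $s2^{-j}\sum_i\mathbf 1_{|\zeta_i|>t_{j+1}}\omega_i(A)$ in absolute value, where $A$ is the layer of (K2) around $K_j$. This last sum has independent terms in $[0,1]$. Its mean is at most $C2^j$, because $\mathbb P(|\zeta_i|>t_{j+1})\le4^{j+1}/N$. Its expected maximum over the $\exp(C2^j)$ layers is therefore at most $C2^j$. ∎

The next comparison uses the smooth maximum, as in [Cha05, CCK14]. Integration by parts bounds its second derivatives by the maximum itself.

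**Lemma 7.** *Let the errors be i.i.d., centered, of variance 1 and bounded by $b=3n^{1/10}$, with a distribution that may depend on $n$. Let $M_n$ be the supremum of $\Delta_n(g,K)$, or of $D_n(gK)$, over a deterministic nonempty subset of $\Gamma\times\mathcal J$. Let $M'_n$ be the same supremum for standard Gaussian errors. If $\psi$ has three bounded derivatives, then*
$$\mathbb E\psi(M_n-a_n)-\mathbb E\psi(M'_n-a_n)\to0 .$$

*Proof.* Restrict both suprema to a net of mesh $n^{-1.3}$. By (12), this changes them by $O(n^{-0.05})$ in $L^1$. We are left with a maximum of at most $\exp(Cn^{1.3})$ linear forms $l_k$. They involve $O(N)$ errors, with coefficients bounded by $C/\sqrt N$.

Put $\beta=n^{1.35}$ and $F(x)=\beta^{-1}\log\sum_ke^{\beta l_k(x)}$. This function is within $O(n^{-0.05})$ of the maximum, and
$$|\partial_iF|\le CN^{-1/2},\qquad \partial_i^2F\ge0,\qquad |\partial_i^3F|\le C\beta N^{-1/2}\partial_i^2F .$$
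Since $b\beta N^{-1/2}=3n^{-0.05}$, for large $n$ the function $\partial_i^2F$ changes by a factor at most 2 when $x_i$ moves by at most $2b$. The function $\phi=\psi(F-a_n)$ satisfies
$$|\partial_i^3\phi|\le C\big(\beta N^{-1/2}\partial_i^2F+N^{-3/2}\big).$$

Let $x_t=\sqrt t\,\varepsilon+\sqrt{1-t}\,\varepsilon'$, where $\varepsilon'$ is an independent standard Gaussian vector. Put $\Sigma(t)=\sum_i\mathbb E\,\partial_i^2F(x_t)$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\phi(x_t)=\frac12\sum_i\mathbb E\big[t^{-1/2}\varepsilon_i\partial_i\phi(x_t)-\partial_i^2\phi(x_t)\big].$$
Expand term $i$ around the point $x_t^i$ obtained by setting $\varepsilon_i=0$. The terms with derivatives of order one and two cancel, and $\mathbb E|\varepsilon_i|^3\le b$. Hence
$$\Big|\frac d{dt}\mathbb E\phi(x_t)\Big|\le CbN^{-1/2}\big(\beta\Sigma(t)+1\big).$$

To bound $\Sigma(t)$, note that
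$$\mathbb E\,\varepsilon_i\partial_iF(x_t)=\mathbb E\,\varepsilon_i\big(\partial_iF(x_t)-\partial_iF(x_t^i)\big)\ge\tfrac14\sqrt t\,\mathbb E\,\partial_i^2F(x_t).$$
With Gaussian integration by parts, this gives $\mathbb E\langle x_t,\nabla F(x_t)\rangle\ge\Sigma(t)/4$. On the other hand, $\langle x,\nabla F(x)\rangle$ is a weighted average of the $l_k(x)$. Lemma 6, applied to $x_t$, then gives $\Sigma(t)\le C\log n$. The derivative is thus $O(n^{-0.05}\log n)$, uniformly in $t$. ∎

*Proof of Proposition 3 under (1).* Center $\varepsilon_i\mathbf 1_{|\varepsilon_i|\le n^{1/10}}$ and rescale it to variance 1. For large $n$, the result $\widetilde\varepsilon_i$ is bounded by $3n^{1/10}$. By (1), $\varepsilon_i-\widetilde\varepsilon_i$ has standard deviation $o(1/\log n)$. By Lemma 6, replacing $\varepsilon$ by $\widetilde\varepsilon$ changes $\Delta_n$ by $o_{\mathbb P}(1)$ uniformly. Lemma 7 then transfers (i), (ii) and (iii) from the Gaussian case. ∎

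## 7 Conclusion

For convex regions of volume at least $\delta$ in dimension three, the failure of the invariance principle is confined to one deterministic sequence. Once it is subtracted, the largest standardized error behaves as if only ellipsoids had been searched. Under (1), this gives asymptotically exact simultaneous inference over a non-parametric family, with quantiles taken from a finite-dimensional Gaussian field.

The results are asymptotic. We give no rate and no simulation, and we expect the convergence to be slow. We have no closed form for $a_n$, and we do not claim that (1) is the weakest moment condition. Partial-volume weights are used in (12) and in the comparison with white noise. Regions defined as the grid points inside a convex body are not covered, since they would require lattice-point estimates in thin convex shells.

## References

[AKT84] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

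[AP86] K. S. Alexander, R. Pyke. A uniform central limit theorem for set-indexed partial-sum processes with finite variance. *Ann. Probab.* 14, 1986.

[Bár97] I. Bárány. Affine perimeter and limit shape. *J. Reine Angew. Math.* 484, 1997.

[BBB+13] R. Berk, L. Brown, A. Buja, K. Zhang, L. Zhao. Valid post-selection inference. *Ann. Statist.* 41, 2013.

[BBN25] D. Bontemps, F. Bachoc, P. Neuvial. Inference post region selection. arXiv:2506.11564.

[Bol78] E. Bolthausen. Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[Bro76] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[BTI19] Y. Benjamini, J. Taylor, R. A. Irizarry. Selection-corrected statistical inference for region detection with high-throughput assays. *J. Amer. Statist. Assoc.* 114, 2019.

[CCK14] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 2014.

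[Cha05] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

[COP26] X. Cheng, F. Otto, M. Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

[Dud82] R. M. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* 61, 1982.

[ET96] D. E. Edmunds, H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge University Press, 1996.

[Hug96a] D. Hug. Contributions to affine surface area. *Manuscripta Math.* 91, 1996.

[Hug96b] D. Hug. Curvature relations and affine surface area for a general convex body and its polar. *Results Math.* 29, 1996.

[KDR19] G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[KM25] J. Köhne, F. Mies. At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.

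[KP90] J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

[LS89] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[OPW25] F. Otto, M. Palmieri, C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471.

[Oss87] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 1987.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[Ram74] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press, 2014.

[Tal94] M. Talagrand. Matching theorems and empirical discrepancy computations using majorizing measures. *J. Amer. Math. Soc.* 7, 1994.

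[Tri83] H. Triebel. *Theory of Function Spaces.* Birkhäuser, 1983.
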